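# Fair Policy Learning under Spatial Dependence: Sharp Regret and Efficiency Bounds for Bipartite Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emission controls installed at one power plant affect health in many communities, and neighboring communities resemble one another. A regulator seeking the fairest Pareto-efficient allocation must therefore learn under both bipartite network interference (BNI) and spatial dependence. Kim, Nethery, Chen and Bargagli-Stoffi (2026) state an $n^{-1/2}$ bound on disparity regret for Donsker policy classes, when dependence decays with distance $d$ like $d^{-b}$ for some $b>3$. We obtain $n^{-1/2}$ excess disparity for every $b>2$, for arbitrary policy classes and any number of plants. We also show that no asymptotically efficient learner can do so when $b\le2$. More generally, for every $b>0$ we determine, up to constants, the least Pareto inefficiency compatible with a prescribed regret. At regret of order $n^{-1/2}$ it is $\sqrt{\log n/n}+n^{-(b-1)/(b+2)}$, and it improves to $\sqrt{\log n/n}+n^{-(b-1)/4}$ when communities are identically distributed. The outcome model may be nonparametric. The upper bounds rest on a decoupling inequality for fields whose mixing coefficients grow with the sizes of the sets involved.

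*Keywords: Causal Inference; Pareto Optimality; Minimax Rates; Mixing Random Fields; Fuk–Nagaev Inequality*

## 1 Introduction

### 1.1 Motivation

Pollution from a power plant travels far, and the communities it reaches differ in their vulnerability. A fixed budget for emission controls can thus be spent in ways that distribute health gains very differently. One principled choice is to discard the allocations that can be improved for every subgroup, and then select the most equal of those that remain.

A learned version of this allocation should be nearly as fair as the ideal one, and it should also be nearly efficient. The first guarantee means little without the second, since treating no plant produces no disparity at all. The two guarantees compete. A learner that wrongly dismisses a fair allocation as inefficient may incur a large disparity, so it must tolerate some apparent inefficiency. How much it must tolerate depends on rare estimation errors, which spatial dependence makes more frequent. This paper finds the necessary amount.

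### 1.2 Related Work

Zigler and Papadogeorgou (2021) formalized BNI, in which treatments and outcomes belong to different units. Kim et al. (2024) studied cost-constrained policy learning in this setting.

Selecting the fairest policy on the Pareto frontier is due to Viviano and Bradic (2024). For independent data, they relax the estimated frontier by a slack of order $\sqrt{\log(1/\gamma)/n}$ and obtain rate-optimal $n^{-1/2}$ regret with probability $1-\gamma$. Without interference, Liu and Molinari (2024) develop inference for a fairness–accuracy frontier, and Bian et al. (2026) bound the regret of a Pareto-constrained learner under a separation condition.

Our starting point is Theorem 3 of Kim et al. (2026), which carries the Viviano–Bradic approach to BNI. It assumes a mixing exponent $b>3$ and Donsker policy and effect classes, and it takes a root-$n$ consistent effect estimate as input. It gives no lower bound.

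We also draw on deviation inequalities for dependent data. For sequences, Fuk–Nagaev inequalities were proved by Rio (2000, Theorem 6.2) and, using smooth convex test functions, by Dedecker et al. (2023). Cantor-set blocking comes from Merlevède et al. (2009). For fields, see the Bernstein inequality of Valenzuela-Domínguez et al. (2017) and the moment bounds of Blanchard et al. (2023). In our setting the mixing coefficient grows with the sizes of the two sets, so direct coupling of blocks loses a polynomial factor. Lemma 1 removes this loss.

### 1.3 Contribution and Organization

We strengthen the regret theorem of Kim et al. (2026) in three ways.

1. Root-$n$ regret holds for all $b>2$, and this range is sharp. No condition is placed on the complexity of the policy class or the number of intervention units.
2. We find the minimax trade-off between regret and inefficiency for all $b>0$, with no logarithmic gap between the upper and lower bounds.
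3. Our learner needs no preliminary root-$n$ estimate of the effect function.

The lower bounds also show that two features of the earlier statement must be amended (Remark 3.1).

Section 2 gives the model. Section 3 presents the learner and the results, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Setup

There are $J$ intervention units and $n$ outcome units. Outcome unit $i$ has a known location in $\mathbb R^2$, a subgroup $S_i\in\{0,1\}$, covariates $X_i$ (which may include $S_i$), and an outcome $Y_i$. Smaller outcomes are better. Its row of the interference map is $\mathbf H_i\in[0,1]^J$, which may be fixed or random. Put $O_i=(S_i,X_i,\mathbf H_i)$.

All statements are conditional on the intervention-level data, including the treatments $\mathbf A\in\{0,1\}^J$. The exposure of unit $i$ is $\bar A_i=J^{-1}\sum_jH_{ij}A_j$. We write $\bar{\mathbb E}$ for expectation under the average of the laws of $O_1,\dots,O_n$.

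The policy class $\Pi$ is any nonempty compact set of treatment-probability vectors in $[0,1]^J$. It includes any cost constraint, as in $\Pi=\{\pi:\sum_jc_j\pi_j\le B\}$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $b$ and $M\ge2$ introduced below. In lower bounds they may also depend on the kernel in (Est2).

### 2.1 Identification

Let $Y_i(a)$ be the potential outcome at exposure $a$.

- **(Id1)** *Consistency:* $Y_i=Y_i(\bar A_i)$.
- **(Id2)** *Unconfoundedness:* $\mathbb E[Y_i(a)\mid O_1,\dots,O_n]=\mathbb E[Y_i(a)\mid X_i]$.

Positivity appears in quantitative form as (Est3).

### 2.2 Modeling Assumptions

We keep the outcome model of Kim et al. (2026).

- **(M1)** *Linear exposure response:* $Y_i(a)=f_0(X_i)+af_A(X_i)+\epsilon_i$, where the $\epsilon_i$ are independent and centered given $O_1,\dots,O_n$.

Their second modeling assumption concerns the covariate summaries on which policies depend. We do not need it, because our error bounds hold over all of $[0,1]^J$ at once.

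## 3 Fair Policy Learning under Spatial Dependence

**Definition 3.1 (Welfare Function).** Let $w_i^{js}=\mathbf 1\{S_i=s\}H_{ij}$, and set
$$\theta_{js}=\bar{\mathbb E}[w^{js}f_A(X)],\qquad p_s=\bar{\mathbb E}\,\mathbf 1\{S=s\},\qquad \tau_{js}=\theta_{js}/p_s .$$
The welfare of subgroup $s$ is $W_s(\pi)=J^{-1}\sum_j\pi_j\tau_{js}$. The disparity is $D(\pi)=|W_1(\pi)-W_0(\pi)|$.

**Definition 3.2 (Pareto Gap).** With $\nu=(\nu_0,\nu_1)$ ranging over probability vectors, let
$$G(\pi)=\min_\nu\max_{\pi'\in\Pi}\sum_s\nu_s\{W_s(\pi)-W_s(\pi')\}.$$

The set $\Pi_0=\{\pi\in\Pi:G(\pi)=0\}$ is the frontier used by Kim et al. (2026). For convex $\Pi$, the minimax theorem shows that $G(\pi)$ is the largest improvement available to both subgroups simultaneously.

Put $D^*=\min_{\Pi_0}D$. We evaluate a learner $\hat\pi\in\Pi$ by
$$\operatorname{Reg}(\hat\pi)=\mathbb E\{D(\hat\pi)-D^*\}_+,\qquad \operatorname{Gap}(\hat\pi)=\mathbb E\,G(\hat\pi).$$

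**Objective 1 (Efficiency at a Prescribed Regret).** Given $\rho>0$, minimize the worst-case $\operatorname{Gap}$ among learners whose worst-case $\operatorname{Reg}$ is at most $\rho$.

### 3.1 Estimation via Quadratic Programming

Let $\mathcal K$ be a separable reproducing kernel Hilbert space whose feature map satisfies $\|\varphi(x)\|\le1$. For $T\subseteq[n]$ and each $(j,s)$, let $\hat\gamma^{js}$ minimize the convex quadratic
$$I_T^{js}(\gamma)^2=\Big\|\frac1{|T|}\sum_{i\in T}\gamma_i\varphi(X_i)\Big\|^2+\Big\|\frac1{|T|}\sum_{i\in T}(\gamma_i\bar A_i-w_i^{js})\varphi(X_i)\Big\|^2$$
over $\gamma\in[-M,M]^T$. These are kernel balancing weights in the style of Hirshberg et al. (2019) and Kallus (2020). With $\hat p_s$ the share of subgroup $s$ in $T$, set
$$\hat\theta_{js}=\frac1{|T|}\sum_{i\in T}\hat\gamma_i^{js}Y_i,\qquad \hat\tau^T_{js}=\frac{\hat\theta_{js}}{\max(\hat p_s,1/M)}.\tag{1}$$

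The *pooled estimator* uses $T=[n]$. The *regional estimator* is the coordinatewise median of $\hat\tau^{T_1},\hat\tau^{T_2},\hat\tau^{T_3}$, for three large and well-separated regions constructed in Lemma 4. It is a median-of-means estimator (Nemirovsky and Yudin, 1983; for mixing data, Lerasle and Oliveira, 2011).

Substituting either estimator into Definitions 3.1 and 3.2 gives $\hat W_s$, $\hat D$ and $\hat G$. Following Viviano and Bradic (2024), we choose
$$\hat\pi_\lambda\in\arg\min\{\hat D(\pi):\pi\in\Pi,\ \hat G(\pi)\le\lambda\}.\tag{2}$$
All minimizers are selected measurably. Restricting $\nu$ to a grid of mesh $n^{-1/2}$ changes $\hat G$ by $O(n^{-1/2})$ and affects only the constants in Theorem 2.

### 3.2 Theoretical Results

Let $d$ denote distance in the maximum norm. For disjoint $U,V\subseteq[n]$, let $\beta(U,V)$ be the total variation distance between the joint law of $(O_U,O_V)$ and the product of its two marginals. Our **Spatial Assumptions** follow the framework of Jenish and Prucha (2009).

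- **(Sp1)** *Separation:* distinct locations are at distance at least 1.
- **(Sp2)** *Mixing:* $\beta(U,V)\le M(|U|+|V|)\,d(U,V)^{-b}$ for some $b>0$.

The mixing condition of Kim et al. (2026) has this form with $b=\tau+1>3$, where $\tau$ is their exponent. Our **Estimation Assumptions** are as follows.

- **(Est1)** *Boundedness:* $|f_0|,|f_A|,|\epsilon_i|\le M$ and $p_0,p_1\ge1/M$.
- **(Est2)** *Outcome class:* $\|f_0\|_{\mathcal K},\|f_A\|_{\mathcal K}\le M$.
- **(Est3)** *Positivity:* there are functions $\gamma^{js}(O)$, bounded by $M$, such that $\bar{\mathbb E}[\gamma^{js}f(X)]=0$ and $\bar{\mathbb E}[(\gamma^{js}\bar A-w^{js})f(X)]=0$ for all $f\in\mathcal K$.

(Est2) covers linear models with bounded features. It also covers Sobolev balls of any order above $p/2$ on $[0,1]^p$, which are exactly those with entropy exponent below 2.

The functions in (Est3) need not be known or smooth. If $\operatorname{Var}(\bar A\mid X)\ge1/M$ under the average law, one can take
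$$\gamma^{js}=\bar{\mathbb E}[w^{js}\mid X]\,\frac{\bar A-\bar{\mathbb E}[\bar A\mid X]}{\operatorname{Var}(\bar A\mid X)}.$$
Proposition 3.1 dispenses with (Est2) and (Est3) when an effect estimate is supplied.

An *instance* consists of locations, $J$, $\mathbf A$, $\Pi$ and a law for the data. Only the law is unknown to the learner. Let $\mathcal P_b$ contain the instances satisfying all the assumptions, and let $\mathcal P_b^{\rm id}$ contain those in which the $O_i$ are also identically distributed. The basic rate is
$$r_n=\Big(\frac1n\sum_{m=1}^nm^{-b/2}\Big)^{1/2}\asymp\begin{cases}n^{-1/2},&b>2,\\ \sqrt{\log n/n},&b=2,\\ n^{-b/4},&b<2.\end{cases}$$

We first decouple smooth functions of sums (Lemma 1) and derive a tail bound (Lemma 2). These give estimation of the frontier (Theorem 1) and the regret bound (Theorem 2), which Theorem 3 shows to be optimal. Write $Z_T=\sum_{i\in T}Z_i$.

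**Lemma 1 (Decoupling of Smooth Functions).** *Let $P,Q$ be two laws for vectors $(Z_i)_{i\in T}$ in the unit ball of a separable Hilbert space, and let $k=|T|$. Suppose their marginals satisfy $\operatorname{TV}(P_I,Q_I)\le\eta|I|$ for all $I\subseteq T$. If $\Phi$ is $C^3$ with $\|\Phi'\|\le x^{-1}$ and $\|\Phi'''\|\le x^{-3}$, then*
$$|\mathbb E_P\Phi(Z_T)-\mathbb E_Q\Phi(Z_T)|\lesssim\eta\,(k/x+k^2/x^2).$$

See Appendix A.3. The idea is that a random subsample of about $k^2/x^2$ terms determines the sum to accuracy $x$. A jackknife correction (Quenouille, 1956) makes the contributions of larger subsamples summable. The lemma plays the role that Newman's (1980) inequality plays for associated variables.

**Lemma 2 (Concentration under Spatial Mixing).** *Assume (Sp1)–(Sp2) with $b>2$. Let each $Z_i$ be a centered function of $O_i$ with values in the unit ball of a separable Hilbert space. For nonempty $T\subseteq[n]$ and $x>0$,*
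$$\mathbb P(\|Z_T\|>x)\lesssim e^{-cx^2/|T|}+|T|\,x^{-1-b/2}.$$

Appendix A.4 proves this by applying Lemma 1 at every scale of a randomly shifted Cantor set. The bound is dimension-free, which is why $J$ and $\Pi$ do not enter our rates.

**Theorem 1 (Pareto Frontier Estimation).** *Let $\Delta=\max_s\sup_{\pi\in[0,1]^J}|\hat W_s(\pi)-W_s(\pi)|$, so that $|\hat G-G|$ and $|\hat D-D|$ are at most $2\Delta$. Let $n\ge24$ and $0<t\le1$.*

*(a) On $\mathcal P_b$, the pooled estimator satisfies $\mathbb E\Delta\lesssim r_n$ and*
$$\mathbb P(\Delta>t)\lesssim\begin{cases}e^{-cnt^2}+n^{-b/2}t^{-1-b/2},&b>2,\\ r_n^2t^{-2},&b\le2.\end{cases}$$

*(b) On $\mathcal P_b^{\rm id}$, the regional estimator satisfies $\mathbb E\Delta\lesssim r_n$ and*
$$\mathbb P(\Delta>t)\lesssim e^{-cnt^2}+n^{-b/2}t^{-2}+\mathbf 1\{b=2\}\Big(\frac{\log n}{nt^2}\Big)^2.$$

The proof is in Appendix A.5. The improvement in (b) arises because the median fails only when two distant regions fail together.

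We can now solve Objective 1. Define
$$g_n(\rho)=\sqrt{\frac{\log(1/\rho)}n}+\begin{cases}(n^{b/2}\rho)^{-2/(b+2)},&b>2,\\ r_n\rho^{-1/2},&b\le2,\end{cases}$$
$$g_n^{\rm id}(\rho)=\sqrt{\frac{\log(1/\rho)}n}+(n^{b/2}\rho)^{-1/2}.$$

**Theorem 2 (Regret and Efficiency Bound).** *There is a constant $C_0$ such that the following hold for all large $n$ and all $\rho\in[C_0r_n,1/e]$.*

*(a) With the pooled estimator and $\lambda=C_0g_n(\rho)$, every instance in $\mathcal P_b$ satisfies*
$$\operatorname{Reg}(\hat\pi_\lambda)\le\rho,\qquad\operatorname{Gap}(\hat\pi_\lambda)\lesssim g_n(\rho).$$

*(b) The same holds on $\mathcal P_b^{\rm id}$ with the regional estimator and $g_n^{\rm id}$ in place of $g_n$. In this part, if $b=2$, we require $\rho\le(\log n)^{-2}$.*

The proof is in Appendix A.6. Taking $\rho=C_0r_n$ gives root-$n$ regret and a vanishing gap whenever $b>2$.

**Theorem 3 (Lower Bound).** *Suppose the kernel has a nonsingular Gram matrix at some three points. There is $c_0>0$ such that, for all large $n$, every possibly randomized learner satisfies the following.*

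*(a) If $\rho\in[r_n,c_0]$ and $\sup_{\mathcal P_b}\operatorname{Reg}\le\rho$, then $\sup_{\mathcal P_b}\operatorname{Gap}\gtrsim g_n(\rho)$. The same holds for $\mathcal P_b^{\rm id}$ with $g_n^{\rm id}$.*

*(b) If $\sup_{\mathcal P_b^{\rm id}}\operatorname{Reg}\le c_0r_n$, then $\sup_{\mathcal P_b^{\rm id}}\operatorname{Gap}\ge c_0$.*

*(c) The supremum of $\mathbb E|D(\hat\pi)-D^*|$ over instances with i.i.d. outcome units is at least $c_0$.*

The proof, in Appendix A.7, uses two intervention units and a known effect function. The logarithmic term comes from a constrained risk argument as in Brown and Low (1996). The polynomial terms come from rare spatial shocks that cannot be told apart from permanent features of the population.

**Corollary 1 (Minimax Rates).** *Under the kernel condition of Theorem 3, the optimal worst-case orders are as follows.*

| Quantity | $\mathcal P_b$ | $\mathcal P_b^{\rm id}$ |
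|---|---|---|
| Regret, subject to a vanishing gap | $r_n$ | $r_n$ |
| Gap, subject to regret $C_0r_n\asymp n^{-1/2}$ ($b>2$) | $n^{-(b-1)/(b+2)}$ if $b<4$; $\sqrt{\log n/n}$ if $b\ge4$ | $n^{-(b-1)/4}$ if $b<3$; $\sqrt{\log n/n}$ if $b\ge3$ |
| Maximum of regret and gap | $r_n^{2/3}$ if $b\le2$; $n^{-b/(b+4)}$ if $2<b<4$; $\sqrt{\log n/n}$ if $b\ge4$ | $n^{-b/6}$ if $b<3$; $\sqrt{\log n/n}$ if $b\ge3$ |

Our analysis also covers the plug-in construction of Kim et al. (2026), with no entropy condition on the effect class.

**Proposition 3.1 (Plug-in Estimators).** *Assume (M1), (Est1) and (Sp1)–(Sp2), and let $n,\rho$ be as in Theorem 2. Given any estimator $\hat f$, use $T=[n]$ and $\hat\theta_{js}=n^{-1}\sum_iw_i^{js}\hat f(X_i)$ in (1). Suppose $\delta_n=n^{-1}\sum_i|\hat f(X_i)-f_A(X_i)|$ satisfies $\mathbb E\delta_n\lesssim r_n$ and $\mathbb P(\delta_n>t_n)\le\rho$. Then, for $C$ large enough, $\lambda=C\{g_n(\rho)+t_n\}$ gives*
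$$\operatorname{Reg}(\hat\pi_\lambda)\lesssim\rho,\qquad \operatorname{Gap}(\hat\pi_\lambda)\lesssim g_n(\rho)+t_n.$$

In particular, if $b>2$ and $\mathbb E\delta_n^2\lesssim1/n$, then $t_n\asymp n^{-1/4}$ gives root-$n$ regret with a vanishing gap. Appendix A.8 proves the corollary and the proposition.

**Remark 3.1.** Theorem 3 of Kim et al. (2026) and its proof place an absolute value around the regret, and use a slack of order at most $n^{-1/2}$. Neither feature can be kept in a bound that is uniform over the data law. Theorem 3(c) excludes the first. The second would combine vanishing regret with a gap of order $n^{-1/2}$, which Theorem 3(a) excludes. The small slack traces to the use of Markov's inequality in the proof of their Theorem 2, where the threshold multiplies the expectation instead of dividing it.

The two-sided bound does survive where the benchmark is stable. Let $\hat D^*$ be the plug-in value of $D^*$, and suppose $|\hat D^*-D^*|\le L\Delta$. Since $\hat D(\hat\pi_0)=\hat D^*$, Theorem 1 gives
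$$\mathbb E|D(\hat\pi_0)-D^*|\le(2+L)\,\mathbb E\Delta\lesssim(2+L)\,r_n .$$
This is again root-$n$ for every $b>2$ and every $\Pi$.

## 4 Discussion

Spatial dependence affects fairness and efficiency at different thresholds. Root-$n$ regret requires only $b>2$. Retaining the efficiency available with independent data requires $b\ge4$ in general, and $b\ge3$ for identically distributed communities. Even with independent data, root-$n$ regret costs a factor $\sqrt{\log n}$ in efficiency.

Several limitations remain. The slack depends on $b$ and $M$, and we have not studied adaptation to them. We condition on the intervention units, so a target that averages over a population of such units would add its own sampling error to $\Delta$. The case $b=2$, $\rho>(\log n)^{-2}$ of $\mathcal P_b^{\rm id}$ is not resolved sharply. Finally, we retain the linear exposure model (M1).

## Appendix A: Proofs

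### A.1 Spatial Setup and Conventions

By (Sp1), a half-open square of integer side $\ell$ contains at most $\ell^2$ sites, and a ball of radius $r\ge1$ contains at most $9r^2$. Total variation is the supremum over events, so $|\mathbb E_Pg-\mathbb E_Qg|\le2\|g\|_\infty\operatorname{TV}(P,Q)$.

We use the inequality of Pinelis and Sakhanenko (1986). For independent, centered, bounded vectors $B_l$ in a separable Hilbert space and $\kappa>0$,
$$\mathbb E\cosh\Big(\kappa\Big\|\sum_lB_l\Big\|\Big)\le\prod_l\mathbb E\big(e^{\kappa\|B_l\|}-\kappa\|B_l\|\big)\le\exp\Big(\frac{\kappa^2}2\sum_l\mathbb E\big[\|B_l\|^2e^{\kappa\|B_l\|}\big]\Big).\tag{A.1}$$
The second step follows from $e^y-y\le1+y^2e^y/2$ for $y\ge0$.

### A.2 Helper Lemmas

**Lemma 3 (Moments).** *Let the $Z_i$ be as in Lemma 2, with any $b>0$, and let $k=|T|$. Then $\mathbb E\|Z_T\|^2\lesssim k^2r_k^2$. If $b>2$ and $\zeta=\min(b,3)/2-1$, then also $\mathbb E\|Z_T\|^4\lesssim k^{3-\zeta}$.*

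*Proof.* For $i\ne i'$, (Sp2) gives $|\mathbb E\langle Z_i,Z_{i'}\rangle|\le4M\,d(i,i')^{-b}$. The $m$th nearest neighbor of a site is at distance at least $\sqrt m/3$. Summing gives the first bound.

For the second, expand $\|Z_T\|^4$ into terms $\langle Z_{i_1},Z_{i_2}\rangle\langle Z_{i_3},Z_{i_4}\rangle$. Let $R$ be the largest distance from one of the four entries to the nearest of the other three. At most $3k^2$ terms have $R=0$. Otherwise $R\ge1$, and the term is linear in a centered vector at distance $R$ from the rest. Its expectation is therefore $O(R^{-2-2\zeta})$.

A graph on four vertices with no isolated vertex contains a perfect matching or a spanning star. So if $R\le r$, some two entries have each of the other two within distance $r$ of one of them. There are thus $O(\min(k^2r^4,k^4))$ such terms. Summing over dyadic $r\ge1$,
$$\mathbb E\|Z_T\|^4\lesssim k^2+\sum_r\min(k^2r^4,k^4)\,r^{-2-2\zeta}\lesssim k^{3-\zeta}.\qquad∎$$

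**Lemma 4 (Three Regions).** *For $n\ge24$ there are sets $T_1,T_2,T_3$, determined by the locations, with sizes at least $n/24$ and mutual distances at least $c\sqrt n$.*

*Proof.* Tile the plane with half-open squares of side $\ell=\lfloor\sqrt{n/24}\rfloor$, colored by the parities of their two indices. Some color contains at least $n/4$ sites. Squares of that color are at distance at least $\ell$ from one another, and each contains at most $n/24$ sites.

Add such squares to $T_1$ until it has at least $n/24$ sites, and then do the same for $T_2$. Each has fewer than $n/12$ sites, which leaves at least $n/12$ for $T_3$. ∎

For the lower bounds, let $N$ be the power of 2 with $N^2\le n<4N^2$. Choose $n$ sites in $\{0,\dots,2N-1\}^2$ that include $\{0,\dots,N-1\}^2$. A *tile* is a dyadic subsquare of the larger square, with side $\ell\in\{1,2,4,\dots,2N\}$.

**Lemma 5 (Shock Fields).** *Give the tiles independent shocks $\xi_Q$ such that*
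$$\sum_{Q\ni i}\|\xi_Q\|_\infty\le\tfrac12\ \text{ for all } i,\qquad\operatorname{Var}\xi_Q\le c_b\,\ell(Q)^{-b},\qquad c_b=\frac{1-2^{-b}}6.$$
*Given the shocks, let $R_i\in\{-1,1\}$ be independent with means $\sum_{Q\ni i}\xi_Q$. Then $(R_i)$ satisfies (Sp2) with constant 1.*

*Proof.* Let $I=U\cup V$ and $d=d(U,V)$. Fix all shocks except $\xi_Q$. Let $p_y$ be the mass function of $R_I$ when $\xi_Q=y$, and let $\mu_i\in[-1/2,1/2]$ be the corresponding means. With $e_i=R_i/(1+\mu_iR_i)$,
$$\partial_y^2p_y=p_y\Big\{\Big(\sum_{i\in I\cap Q}e_i\Big)^2-\sum_{i\in I\cap Q}e_i^2\Big\}.$$
Under $p_y$ the $e_i$ are independent, centered and bounded by 2. Hence $\|\partial_y^2p_y\|_1\le8|I\cap Q|$. By Taylor's theorem, replacing $\xi_Q$ by its mean moves the law of $R_I$ by at most $2|I\cap Q|\operatorname{Var}\xi_Q$ in total variation.

Make this replacement successively for all tiles of side greater than $d$. The total change is at most $2c_b|I|\sum_{\ell>d}\ell^{-b}\le|I|d^{-b}/3$. Afterwards no random shock affects both $U$ and $V$, so $R_U$ and $R_V$ are independent. Comparing the joint law and each of the two marginals gives $\beta(U,V)\le|I|d^{-b}$. ∎

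### A.3 Proof of Lemma 1

Put $a=k/x$ and $\phi(v)=\Phi(kv)-\Phi(0)$, so that $\|\phi'\|\le a$ and $\|\phi'''\|\le a^3$. Draw indices $i_1,i_2,\dots$ independently and uniformly from $T$. Let $\phi_m$ be the expectation of $\phi(m^{-1}\sum_{l\le m}Z_{i_l})$ over the indices only. Since $|\phi_m-\phi(Z_T/k)|\le a/\sqrt m$, we have the uniformly convergent telescoping series
$$\phi(Z_T/k)=2\phi_2-\phi_1+\sum_{m=1,2,4,\dots}(2\phi_{4m}-3\phi_{2m}+\phi_m).\tag{A.2}$$

Take $v_1,\dots,v_{4m}$ in the unit ball, with mean $\bar v$. Let $\bar v+y_r$ be the mean of $r$ of them drawn without replacement, and define
$$\psi_m(v_1,\dots,v_{4m})=2\phi(\bar v)-3\mathbb E\phi(\bar v+y_{2m})+\mathbb E\phi(\bar v+y_m).$$
By exchangeability, the $m$th summand of (A.2) is the average of $\psi_m(Z_{i_1},\dots,Z_{i_{4m}})$ over the indices.

A random half of a list can be drawn by pairing its entries at random and choosing one from each pair with independent signs $\sigma_l$. In a Hilbert space, $\mathbb E\|\sum_l\sigma_lu_l\|^4\le3(\sum_l\|u_l\|^2)^2$. Halving once or twice therefore gives $\mathbb E\|y_r\|^4\lesssim m^{-2}$ for $r\in\{m,2m\}$. The Lipschitz bound now yields $|\psi_m|\lesssim am^{-1/2}$.

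Moreover, $\mathbb Ey_r=0$, and the covariance formula for sampling without replacement gives
$$\mathbb E\,\phi''(\bar v)[y_r,y_r]=\Big(\frac1r-\frac1{4m}\Big)\frac1{4m-1}\sum_l\phi''(\bar v)[v_l-\bar v,v_l-\bar v].$$
Since $-3(\frac1{2m}-\frac1{4m})+(\frac1m-\frac1{4m})=0$, the Taylor terms of $\psi_m$ of orders zero, one and two all vanish. Thus
$$\|\psi_m\|_\infty\lesssim\min(am^{-1/2},a^3m^{-3/2}).$$

For fixed indices, $\psi_m$ depends on at most $4m$ coordinates. Its expectations under $P$ and $Q$ therefore differ by at most $8m\eta\|\psi_m\|_\infty$. The term $2\phi_2-\phi_1$ contributes $O(\eta a)$, because $|\phi|\le a$ on the unit ball. The total difference is at most a constant times
$$\eta a+\eta\sum_{m=1,2,4,\dots}\min(am^{1/2},a^3m^{-1/2})\lesssim\eta(a+a^2).\qquad∎$$

### A.4 Proof of Lemma 2

Let $k=|T|$ and $q=1+b/2$. It suffices to bound $\mathbb P(\|Z_T\|>6x)$ for $x$ larger than a constant.

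Choose a smooth convex $F$ on $[0,\infty)$ with $F=0$ on $[0,1]$ and $F(u)=u-2$ for $u\ge3$. Then $0\le F(u)\le(u-1)_+$. The function $\Phi(v)=F(\|v\|/x)$ is convex and vanishes for $\|v\|\le x$. The $r$th derivative of the norm is $O(\|v\|^{1-r})$, so $\|\Phi'\|\lesssim x^{-1}$ and $\|\Phi'''\|\lesssim x^{-3}$.

**1. Reduction to a Cantor set.** With $\zeta$ as in Lemma 3, let
$$\ell_0=\big\lfloor\sqrt{\zeta x/(4q)}\big\rfloor,\qquad\ell_l=2^l\ell_0,\qquad\alpha_l=\frac1{16(l+1)^2}.$$
Choose $L$ with $\ell_L$ greater than the diameter of $T$. Shift the nested grids of sides $\ell_0,\dots,\ell_L$ by a common vector $\omega$, uniform on $[0,\ell_L)^2$. Keep a site if, for every $l\le L$, it is at distance at least $\alpha_l\ell_l$ from the boundary of its level-$l$ cell. Let $T_\omega$ be the set of kept sites of $T$.

By periodicity, every site is kept with the same probability $p\ge1-4\sum_l\alpha_l\ge1/2$. Hence $\mathbb E_\omega Z_{T_\omega}=pZ_T$, and Jensen's inequality gives
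$$\mathbb P(\|Z_T\|>6x)\le\mathbb E\Phi(pZ_T)\le\sup_\omega\mathbb E\Phi(Z_{T_\omega}).\tag{A.3}$$

**2. Decoupling across scales.** Fix $\omega$. Regard $T_\omega$ as one cell of level $L+1$. Each cell of level $l+1$ then has at most four occupied children and at most $4\ell_l^2$ sites. Kept sites in different children are at distance at least $2\alpha_l\ell_l$.

Working downward from level $L+1$, replace the law within each cell by the product of the laws within its children, one cell at a time. At each replacement, the sum $v$ outside the cell is independent of the cell. Three applications of (Sp2) show that Lemma 1 applies to a constant multiple of $\Phi(v+\cdot)$, with $\eta=3M(2\alpha_l\ell_l)^{-b}$.

The cell sizes at each level sum to at most $k$, and $\ell_0^2\asymp x$. The total change in expectation is therefore at most a constant times
$$k\sum_{l\ge0}(\alpha_l\ell_l)^{-b}\Big(\frac1x+\frac{\ell_l^2}{x^2}\Big)\lesssim kx^{-q}\sum_{l\ge0}(l+1)^{2b}2^{l(2-b)}\lesssim kx^{-q}.\tag{A.4}$$
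What remains is a sum $Z^*$ of independent blocks, each with its original law and at most $\ell_0^2$ sites.

**3. The independent blocks.** Suppose $0<\kappa\le2q(\log x)/x$, so that $e^{\kappa\ell_0^2}\le x^{\zeta/2}$. Let $B$ be a block sum over $m\le\ell_0^2\le x$ sites. Splitting at $\kappa\|B\|=1$ and using Lemma 3,
$$\mathbb E\big[\|B\|^2e^{\kappa\|B\|}\big]\le e\,\mathbb E\|B\|^2+\kappa^2x^{\zeta/2}\,\mathbb E\|B\|^4\le Cm\{1+(\log x)^2x^{-\zeta/2}\}\le C_1m.$$

Take $\kappa=\min\{x/(C_1k),\,2q(\log x)/x\}$. We may assume $x^2\ge C_1k$, since the lemma is otherwise trivial. Then $\kappa x\ge1$, so $\Phi(v)\le e^{\kappa(\|v\|-x)}$. By (A.1),
$$\mathbb E\Phi(Z^*)\le2e^{-\kappa x+C_1\kappa^2k/2}\le2e^{-\kappa x/2}\le2e^{-x^2/(2C_1k)}+2x^{-q}.$$
Together with (A.3) and (A.4), this proves the lemma. ∎

### A.5 Proof of Theorem 1

Give arrays $y=(y^{js})$ the Hilbert norm defined by $\|y\|^2=J^{-1}\sum_{j,s}\|y^{js}\|^2$. By Cauchy–Schwarz, $\Delta\le\|\hat\tau-\tau\|$. With the functions from (Est3), define
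$$\Xi_i^{js}=\Big(\gamma^{js}(O_i)\varphi(X_i),\ \{\gamma^{js}(O_i)\bar A_i-w_i^{js}\}\varphi(X_i),\ w_i^{js}f_A(X_i),\ \mathbf 1\{S_i=s\}\Big).$$
There is a constant $C_2$, independent of $J$, such that $Z_i=(\Xi_i-\mathbb E\Xi_i)/C_2$ has norm at most 1.

Take $T=[n]$, or any deterministic $T$ when the $O_i$ are identically distributed. In both cases the average of $\mathbb E\Xi_i^{js}$ over $T$ is $(0,0,\theta_{js},p_s)$. By (M1), (Est2) and the reproducing property,
$$\Big|\hat\theta_{js}-\frac1{|T|}\sum_{i\in T}w_i^{js}f_A(X_i)\Big|\le\sqrt2M\,I_T^{js}(\hat\gamma^{js})+\Big|\frac1{|T|}\sum_{i\in T}\hat\gamma_i^{js}\epsilon_i\Big|.$$
The weights $\gamma^{js}(O_i)$ are feasible in the quadratic program. Hence $I_T^{js}(\hat\gamma^{js})$ is at most the norm of the first two components of $C_2Z_T^{js}/|T|$. Also,
$$|\hat\tau^T_{js}-\tau_{js}|\le M|\hat\theta_{js}-\theta_{js}|+M^3|\hat p_s-p_s|.$$
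Consequently,
$$\|\hat\tau^T-\tau\|\lesssim\frac{\|Z_T\|}{|T|}+E_T,\qquad E_T=\Big\|\frac1{|T|}\sum_{i\in T}\epsilon_i\hat\gamma_i\Big\|.\tag{A.5}$$

The weights depend only on $O_1,\dots,O_n$. Conditionally on these, the vectors $\epsilon_i\hat\gamma_i$ are independent, centered and bounded by $\sqrt2M^2$. Thus (A.1) gives $\mathbb P(E_T>t)\le2e^{-c|T|t^2}$.

**Part (a).** Use (A.5) with $T=[n]$. Lemma 3 gives $\mathbb E\Delta^2\lesssim r_n^2$, which yields the expectation bound and the tail bound for $b\le2$. Lemma 2 gives the tail bound for $b>2$.

**Part (b).** The median of three numbers lies between any two of them. The error of the regional estimator is therefore at most the sum of the errors of any two regions. This gives $\mathbb E\Delta\lesssim r_n$. It also shows that, outside an event of probability $O(e^{-cnt^2})$ on which some $E_{T_l}$ is large, $\Delta>t$ forces $\|Z_{T_l}\|>2x$ in two regions, where $x=c'nt$.

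Consider regions 1 and 2. Let $\chi$ be smooth with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Embed the vectors of the two regions in two orthogonal copies of the Hilbert space. Apply Lemma 1 to a constant multiple of $\chi(\|v_1\|/x)\chi(\|v_2\|/x)$, comparing the joint law with the product of the two regional laws. By Lemma 4 and (Sp2), $\eta\lesssim n^{-b/2}$. Since $t\le1$,
$$\mathbb P(\|Z_{T_1}\|>2x,\ \|Z_{T_2}\|>2x)\le\mathbb P(\|Z_{T_1}\|>x)\,\mathbb P(\|Z_{T_2}\|>x)+Cn^{-b/2}t^{-2}.$$

For $b<2$, Lemma 3 bounds either factor by $Cn^{-b/2}t^{-2}$. For $b=2$, it bounds the product by $C\{\log n/(nt^2)\}^2$. For $b>2$ we may assume $nt^2\ge1$. We then use Lemma 2 and
$$(n^{-b/2}t^{-1-b/2})^2=n^{-b/2}t^{-2}(nt^2)^{-b/2}\le n^{-b/2}t^{-2}.$$
A union bound over the three pairs completes the proof. ∎

### A.6 Proof of Theorem 2

Let $\pi^*\in\Pi_0$ attain $D^*$. If $2\Delta\le\lambda$, then $\pi^*$ is feasible in (2), and so
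$$D(\hat\pi_\lambda)\le\hat D(\hat\pi_\lambda)+2\Delta\le\hat D(\pi^*)+2\Delta\le D^*+4\Delta.$$
In all cases $D\le2M$ and $G(\hat\pi_\lambda)\le\lambda+2\Delta$. Therefore
$$\operatorname{Reg}(\hat\pi_\lambda)\le4\mathbb E\Delta+2M\,\mathbb P(\Delta>\lambda/2),\qquad\operatorname{Gap}(\hat\pi_\lambda)\le\lambda+2\mathbb E\Delta.\tag{A.6}$$

Take $C_0$ large. Then $4\mathbb E\Delta\le\rho/2$. For large $n$ we have $\lambda\le2$ throughout the stated range of $\rho$, so Theorem 1 applies at $t=\lambda/2$. Its exponential term is at most $C\rho^{cC_0^2/4}$. Each of its other terms is at most $C\rho/C_0^2$, where in part (b) with $b=2$ we use $\rho(\log n)^2\le1$. Hence $2M\,\mathbb P(\Delta>\lambda/2)\le\rho/2$.

Finally, $r_n\lesssim g_n(\rho)$ and $r_n\lesssim g_n^{\rm id}(\rho)$ on the respective ranges, which gives the gap bound. ∎

### A.7 Proof of Theorem 3

Use the sites of Lemma 5, with $J=2$, $\mathbf A=(1,1)$ and $\Pi=\{\pi\in[0,1]^2:\pi_1+\pi_2\le1\}$. Write $u=\pi_1+\pi_2$.

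Let $(R_i)$ be a shock field, and put $m=n^{-1}\sum_i\mathbb ER_i$. Let all $S_i,h_i$ be independent Bernoulli$(1/2)$ variables, independent of the field. Let $x_{-1},x_0,x_1$ have a nonsingular Gram matrix. Set $X_i=x_0$ if $S_i=0$, and $X_i=x_{R_i}$ otherwise. Take $f_0=0$ and $\epsilon_i=0$. Fix $a\in(0,1]$ small enough that both effect functions below have interpolants of norm at most $M$.

*Family I.* Let $H_{i1}=H_{i2}=h_i$, $f_A(x_0)=-4a$, and $f_A(x_v)=-4av$ for $v=\pm1$. Then $(W_0,W_1)=(-au,-amu)$, so
$$\begin{aligned}m=0:&\quad D^*=0,\quad D=au;\\ m>0:&\quad D^*=a(1-m),\quad G=am(1-u).\end{aligned}\tag{A.7}$$
Assumption (Est3) holds with $\gamma^{js}=(2h-1)\mathbf 1\{S=s\}$.

*Family II.* Let $H_{i1}=h_i(1-S_i)$, $H_{i2}=h_iS_i$, and $f_A(x_v)=-4a(1+v)$ for $v\in\{-1,0,1\}$. Then $(W_0,W_1)=(-a\pi_1,-a(1+m)\pi_2)$. Assumption (Est3) holds with $\gamma^{js}=2(2h-1)\mathbf 1\{S=s,\ j=s+1\}$.

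Adding independent variables at each site and applying sitewise maps cannot increase $\beta$. By Lemma 5, both families lie in $\mathcal P_b$. They lie in $\mathcal P_b^{\rm id}$ whenever the $R_i$ have a common mean.

**Part (a).** We use Family I and take $c_0\le a^2/16$. By (A.7), every instance of the relevant class with $m=0$ satisfies $\mathbb E\hat u\le\rho/a$.

*1. Independent sites.* Compare i.i.d. signs of mean 0 with i.i.d. signs of mean $t$, where $nt^2=\log\{a/(4\rho)\}$. The likelihood ratio has second moment $(1+t^2)^n\le e^{nt^2}$. By Cauchy–Schwarz,
$$\mathbb E_t\hat u\le(e^{nt^2}\rho/a)^{1/2}=1/2.$$
The second instance therefore has $\operatorname{Gap}\ge at/2\gtrsim\sqrt{\log(1/\rho)/n}$.

The next two steps share one observation. Suppose a shock field has $m=0$, but with probability at least $2\rho/a$ its conditional average mean, given the shocks, equals $t>0$. For one such value of the shocks we must have $\mathbb E[\hat u\mid\xi]\le1/2$. Freezing the shocks at this value gives another instance, which has $m=t$ and $\operatorname{Gap}\ge at/2$.

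*2. A global shock.* Give the largest tile a shock equal to $\pm t$ with probability $2\rho/a$ each, and 0 otherwise. Set all other shocks to 0. For small $c$ and large $n$, Lemma 5 permits $t=c(n^{b/2}\rho)^{-1/2}$. Both the random instance and the frozen instance lie in $\mathcal P_b^{\rm id}$. With step 1, this proves the claim for $\mathcal P_b^{\rm id}$. It also proves the claim for $\mathcal P_b$ when $b<2$, since then $g_n\asymp g_n^{\rm id}$.

*3. Local shocks.* Let
$$t=c(n^{b/2}\rho)^{-2/(b+2)}\quad(b>2),\qquad t=c\sqrt{\log n/(n\rho)}\quad(b=2).$$
Uniformly in $\rho$, we have $t\to0$ and $nt\to\infty$. Use the tiles inside $\{0,\dots,N-1\}^2$ with $\ell^2\ge4nt$. Give each a shock equal to $\pm nt/\ell^2$ with probability $q_Q$ each, and 0 otherwise. The amplitudes at any site sum to at most $1/3$. A single positive shock makes the conditional average mean exactly $t$.

Lemma 5 permits any $q_Q\le c_b\ell^{4-b}/(2n^2t^2)$. These upper limits sum to at least
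$$\frac{c_b}{8nt^2}\sum_{\ell\text{ dyadic}:\ 4nt\le\ell^2\le N^2}\ell^{2-b}\ \gtrsim\ \begin{cases}n^{-b/2}t^{-1-b/2},&b>2,\\ \log n/(nt^2),&b=2.\end{cases}$$
For $b=2$ we used $t\le n^{-1/5}$, which leaves order $\log n$ scales. If $c$ is small, the sum exceeds $\Lambda=4\rho/a\le1/4$. We may thus choose $\sum_Qq_Q=\Lambda$. With probability at least $\Lambda(1-2\Lambda)\ge2\rho/a$, exactly one shock is nonzero and it is positive. The observation above gives $\operatorname{Gap}\ge at/2$ for some instance, which completes (a).

**Part (b).** Use Family II. Let $v=\sum_\ell\ell^{2-b}\asymp nr_n^2$, where the sum runs over all tile sides. Put $\xi_Q=c_1\ell(Q)^{-b/2}\sigma_Q$, with independent signs $\sigma_Q$ and with $c_1$ small enough for Lemma 5. Define two laws $P_\pm$ by
$$\mathbb E_\pm\sigma_Q=\pm\frac{\ell(Q)^{2-b/2}}{5\sqrt{nv}}.$$
Every $R_i$ has mean $\pm\mu$, where $\mu=c_1\sqrt{v/n}/5\asymp r_n$ and $\mu\le1/2$. Both instances are therefore in $\mathcal P_b^{\rm id}$.

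The squared means of the $\sigma_Q$ sum to at most $4/25$. By the chi-square bound, each law is within total variation $\frac12(e^{4/25}-1)^{1/2}<1/4$ of the law with fair signs. Hence $\operatorname{TV}(P_+,P_-)\le1/2$.

Under both laws, every policy with $u=1$ is in $\Pi_0$, so $D^*=0$. Moreover,
$$G(\pi)\ge a(1-u)\min_\nu\max\{\nu_0,\nu_1(1\pm\mu)\}\ge a(1-u)/4,$$
$$D_+(\pi)+D_-(\pi)=2a\max(|\pi_1-\pi_2|,\mu\pi_2)\ge2a\mu u/3.$$
If $\operatorname{Gap}\le a/16$ under $P_+$, then $\mathbb E_+\hat u\ge3/4$, and so $\int\hat u\,d(P_+\wedge P_-)\ge1/4$. The two regrets then sum to at least $a\mu/6\gtrsim r_n$. Taking $c_0$ small proves (b).

**Part (c).** Use Family I with i.i.d. signs. At mean 0 the two-sided risk is $a\,\mathbb E_0\hat u$. At mean $t>0$ it is $a(1-t)(1-\mathbb E_t\hat u)$, which tends to $a(1-\mathbb E_0\hat u)$ as $t\downarrow0$. The supremum is at least $a/2$. ∎

Step 1 and part (c) are the arguments used in Remark 3.1. They are unchanged if $(h_i)$ is a fixed sequence with average $1/2$, so they do not rely on a random interference map.

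### A.8 Proofs of Corollary 1 and Proposition 3.1

The first row of the table follows from Theorem 2 at $\rho=C_0r_n$ and Theorem 3(b). The second follows from Theorems 2 and 3(a) at the same $\rho$.

Each rate $\rho_n$ in the third row satisfies $\rho_n/r_n\to\infty$. It also satisfies $g_n(\rho_n)\asymp\rho_n$ or $g_n^{\rm id}(\rho_n)\asymp\rho_n$, according to its column. Theorem 2 therefore attains it. By Theorem 3(a), every learner has either worst-case regret above $\rho_n$ or worst-case gap at least $c\rho_n$.

For the proposition, retain only the last two components of $\Xi_i^{js}$ in Appendix A.5. Since $0\le w_i^{js}\le1$, inequality (A.5) is replaced by
$$\Delta\lesssim\|Z_{[n]}\|/n+\delta_n .$$
Lemmas 2 and 3, with the calculation in Appendix A.6, give $\mathbb E\Delta\lesssim r_n$ and $\mathbb P(\Delta>\lambda/2)\lesssim\rho$. The result follows from (A.6). ∎
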